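# Independent-Feature Variational Auto-Encoders of Unrestricted Width: A Sharp One-Nat Bound and a Collapsing Example

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurate can layer-by-layer activation modelling be if computation is no obstacle? We study the variational auto-encoders of Christiano, Matolcsi and Robinson, allowing any number of independent features and any factorized encoder. Every density with finite mean and entropy has optimal loss at most one nat above its entropy. We show that this constant is sharp in every dimension $n\ge2$, even when the network is the identity and the input lies exactly in the model class.

For the same sparse input we determine the outcome of every asymptotically optimal run whose decoder noise is at least inverse-polynomial in the size of the input. As that size grows, the model after any fixed number $L$ of identity layers is described by a critical branching process. At most $2/(L+2)$ of its mass remains away from the origin, although the excess losses of all the layers total less than three nats.

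## 1 Introduction

Christiano, Matolcsi and Robinson [2] model each layer of a neural network as a sum of independent one-dimensional features and Gaussian noise. They fit each layer to the model of the previous one by minimizing the loss of a variational auto-encoder (VAE, [6]) with a factorized encoder, and they prove that this loss can be computed without sampling. Their closing discussion points out that independent features may be too restrictive, that errors may build up over layers, and that rare events may be misjudged. It also reports an empirical example with two features in which the identity map is not reproduced exactly. One might hope to remove these defects with more features and better one-dimensional encoders. How much can be gained in that way?

We determine the worst case exactly. A simple one-hot construction brings the loss arbitrarily close to one nat above the entropy. Our main work is a matching lower bound against all widths, priors, noise levels and factorized encoders, for an input which is itself a sum of independent Bernoulli features and noise. We then analyse the case of equality. Under a polynomial floor on the noise, every asymptotically optimal fit replaces this input by a sum of a Poisson number of copies of it, and the same happens at each later layer.

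It is known that the VAE loss can bias the fitted model. Shekhovtsov, Schlesinger and Flach [12] characterize the exponential-family VAEs for which the variational bound is tight, and Yacoby, Pan and Doshi-Velez [15] give conditions under which a global optimum misestimates the data. For linear VAEs with a Gaussian prior, the optimum attains the maximum likelihood [9]. We know of no earlier result giving the worst-case loss when the width and the priors are free. Decompositions of discrete data into independent or nearly independent parts are studied in [8, 10]. Like Li [8], we exploit the fact that code length is a sum of independent terms.

Our example is also a form of model collapse [13]. The recursion $s\mapsto1-e^{-s}$ that we obtain appears in the work of Suresh, Thangaraj and Khandavally [14], where it is caused by finite samples. Here no samples are drawn.

## 2 Method

In this section we define the excess loss, prove the one-nat upper bound, and construct the hard input together with a good fit to it.

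### 2.1 Problem scenario

A VAE $V$ on $\mathbb R^n$ has finitely many nonzero feature vectors $b_j$ and a noise level $\sigma>0$. We record the $j$th latent $z_j$ through its contribution $y_j=z_jb_j$, which lies on the line $\ell_j=\mathbb Rb_j$. Each $y_j$ has a prior $p_j$ with finite mean and an encoder $q_j^x$, which may be any distribution on $\ell_j$ depending measurably on $x$. In the notation of [2], we allow $t=n$ and arbitrary one-dimensional families.

Given a target density $\mu$, there are two joint distributions of $(y,x)$:

1. Under $P$, the $y_j\sim p_j$ are independent and $x=c+\sum_jy_j+\sigma\zeta$, with $\zeta$ an independent standard Gaussian.
2. Under $Q$, we draw $x\sim\mu$ and then draw the $y_j\sim q_j^x$ independently.

The bias $c$ is a convenience. Our constructions have $c=0$, so the results hold with or without it.

Let $\bar y_j(x)$ and $\operatorname{var}_j(x)$ be the mean and total variance of $q_j^x$, and put $\kappa_j(x)=D_{KL}(q_j^x\|p_j)$. The reconstruction error is
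$$r(x)=\Big|x-c-\sum_j\bar y_j(x)\Big|^2+\sum_j\operatorname{var}_j(x).$$
Writing $P(x)$ for the density of $x$ under $P$, the evidence lower bound says that
$$\mathcal L(x):=\sum_j\kappa_j(x)+\frac n2\log(2\pi\sigma^2)+\frac{r(x)}{2\sigma^2}\ \ge\ -\log P(x).\tag{1}$$
This holds with any product distribution in place of the encoder.

**Definition 2.1.** The *excess loss* is
$$\Delta(\mu,V):=\mathbb E_\mu[\mathcal L(x)+\log\mu(x)]=D_{KL}(Q\|P).$$

This is the loss of [2] minus the entropy of $\mu$, so the two have the same minimizers. On the identity network, the method of [2] fits $V_1$ to the input $\mu_0$, fits $V_2$ to the marginal $\mu_1$ of $V_1$, and so on.

### 2.2 One nat is always enough

Suppose some features are Bernoulli with probabilities $\beta_i$, and let $\Lambda=-\sum_i\log(1-\beta_i)$. An encoder that switches all of them off contributes $\Lambda$ to (1). An encoder that switches on only feature $i$ contributes at most $\Lambda+\log(1/\beta_i)$.

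**Lemma 2.2.** If $\mu$ is a density on $\mathbb R^n$ with $\mathbb E_\mu|x|<\infty$ and $\mathbb E_\mu|\log\mu|<\infty$, then $\inf_V\Delta(\mu,V)\le1$.

*Proof.* Divide $\mathbb R^n$ into cubes with corners in $h\mathbb Z^n$, and let $\mu_h$ be the density obtained by averaging $\mu$ on each cube. Under our hypotheses $D_{KL}(\mu\|\mu_h)\to0$ as $h=1/k\to0$. This is Rényi's theorem that the entropy of the quantized variable, plus $n\log h$, converges to the differential entropy [11].

For each cube $C$ of positive mass in a large box, take a Bernoulli feature at its centre $c_C$ with probability $\mu(C)$. Add $n$ axis features with a prior density $g$ which equals $(1-\eta)/h$ on $[-h/2,h/2]$ and decays exponentially outside, so that $\log g$ is Lipschitz.

Encode $x\in C$ by switching on the feature of $C$ and giving the axis features the law $\mathcal N(x-c_C,\sigma^2I)$. The entropy of this Gaussian cancels the last two terms of (1), which leaves
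$$\mathcal L(x)\le\Lambda-\log\mu_h(x)-n\log(1-\eta)+O_{h,\eta}(\sigma).$$
Outside the box, switch off all Bernoulli features and use $\mathcal N(x,\sigma^2I)$. There $\mathcal L(x)=O_{h,\eta}(1+|x|)$.

Let $\sigma\to0$, let the box grow, and let $\eta\to0$. Since $\Lambda\le(1-\max_C\mu(C))^{-1}$, we obtain
$$\inf_V\Delta(\mu,V)\le(1-\max_C\mu(C))^{-1}+D_{KL}(\mu\|\mu_h).$$
The right side tends to $1$ as $h\to0$. □

### 2.3 A sparse input

From now on $n\ge2$, and $T\to\infty$ with the other named constants and functions fixed. Targets and VAEs may depend on $T$. We write $\approx$ between measures whose difference tends to zero in total variation, and "w.h.p." for probability $1-o(1)$. Let $\gamma$ be the density of $\mathcal N(0,T^{-2}I)$, and let
$$\omega=\lfloor\log\log\log T\rfloor,\qquad\text{so that}\qquad\omega^{O(\omega)}=(\log T)^{o(1)}.$$

For a continuous $f\ge0$ on $[0,1]$, define a measure on the points $v\in\mathbb Z^n$ with $1\le|v|\le T$ by
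$$\nu_f(v)=\frac{f(\log|v|/\log T)}{c_n|v|^n\log T},$$
where $c_n$ is the area of the unit sphere. Comparison with an integral gives $\nu_f\{|v|\le T^u\}=\int_0^uf+o(1)$, uniformly in $u\in[0,1]$.

**Definition 2.3.** Fix $\alpha>0$. Let $W=\sum_v\xi_vv$, where the $\xi_v$ are independent Bernoulli variables with probabilities $\nu_\alpha(v)$. The *input* $\mu_0$ is the law of $W+\zeta/T$.

This input has exactly the form assumed in [2]. It has $O(T^n)$ features, of which about $\alpha$ are active on average.

To describe the later layers, call $F\in C^1[0,1]$ a *profile* if $F(0)>0$, $F'>0$ and $F(1)=1$. With $v(x)$ the lattice point nearest to $x$, put
$$\pi_F=F(0)\delta_0+\nu_{F'},\qquad\mu_F(x)=\pi_F(v(x))\,\gamma(x-v(x)).$$
Both have mass $1+o(1)$, and $\mu_F\approx\pi_F*\gamma$. For a finite measure $\tau$, let $\operatorname{CP}(\tau)=e^{-\tau(\mathbb R^n)}\sum_{k\ge0}\tau^{*k}/k!$ be the compound Poisson law.

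**Fact 2.4** (Le Cam [7])**.** Let $Y_j$ be independent with laws $(1-a_j)\delta_0+\tau_j$, where $\tau_j$ has mass $a_j$. The law of $\sum_jY_j$ is within total variation distance $\sum_ja_j^2$ of $\operatorname{CP}(\sum_j\tau_j)$.

The next lemma is a version of the classical principle that a sum with slowly varying tails is dominated by its largest term [3].

**Lemma 2.5.** If $f>0$ is continuous and $F(u)=\exp(-\int_u^1f)$, then $\operatorname{CP}(\nu_f)\approx\pi_F$.

*Proof.* Put $H(u)=\int_0^uf$ and fix $k\ge1$. For $1\le|v|=T^u\le T/2$, count only the representations of $v$ as a sum of $k$ terms in which $k-1$ terms have norm at most $|v|/\log T$. The remaining term has $k$ possible positions and has weight $(1+o(1))\nu_f(v)$. Hence, uniformly in $v$,
$$\nu_f^{*k}(v)\ge\big(kH(u)^{k-1}-o(1)\big)\nu_f(v).$$
The measures $\nu_f^{*k}$ and $\nu_{(H^k)'}$ both have mass $H(1)^k+o(1)$, and the latter gives mass $o(1)$ to $|v|>T/2$. So $\nu_f^{*k}\approx\nu_{(H^k)'}$. Now sum over $k$ with the Poisson weights, using dominated convergence. □

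In particular, the law of $W$ is $\approx\pi_{F_0}$ and $\mu_0\approx\mu_{F_0}$, where $F_0(u)=e^{\alpha(u-1)}$.

**Lemma 2.6.** Let $\mu\approx\mu_F$ and $s=1-F(0)$. Then $\mu(|x|>1/2)\to s$. Conditionally on $|x|>1/2$, each of the following holds w.h.p.

a) $\log|x|$ avoids any given set covered by $o(\log T)$ unit intervals.

b) $x$ is at distance at least $\theta|x|$ from each of any $o(1/\theta)$ given lines through the origin, provided $0<\theta<1$ and $\log(1/\theta)=o(\log T)$.

c) $|-\log\mu(x)-n\log|x|-c_T|\le\omega$, where $c_T=\log(T^{-n}\log T)$.

*Proof.* Up to an error $o(1)$, we have $x=v+\zeta/T$ with $v\sim\pi_F$ and $|\zeta|/T\le1/3$. This gives the first claim. Each shell $R\le|v|\le2R$ with $R>0$ has mass $O(1/\log T)$, which gives (a).

For (b), we may assume $|v|\ge1/\theta$ by (a). A shell with $R\ge1/\theta$ has $O(R(\theta R)^{n-1})=O(\theta R^n)$ lattice points within distance $4\theta R$ of a line. Summing over dyadic shells, each line excludes mass $O(\theta)$.

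For (c), note that $\mu\approx\mu_F$ implies $\mu(x)/\mu_F(x)\in[1/2,2]$ w.h.p., and that $-\log\mu_F(x)=n\log|x|+c_T+O(1+|\zeta|^2)$. □

### 2.4 Fitting a profile

Define
$$\Phi(s)=s+(1-s)\log(1-s).$$
We will only know the later targets up to total variation, and the loss is not continuous in that distance. The following construction therefore encodes the exceptional part of the target separately.

**Lemma 2.7.** Fix $A\ge1$ and put $\varepsilon=T^{-A}$. Suppose that $\mu\approx\mu_F$, and that $\mu$ is the convolution of $\mathcal N(0,\varepsilon^2I)$ with a law of finite mean. Then some VAE with $\sigma=\varepsilon$ has $\Delta(\mu,V)\le\Phi(s)+o(1)$, where $s=1-F(0)$.

*Proof.* Fix a small $\eta>0$ and let $G=\{\mu\le(1+\eta)\mu_F\}$. Then $\mu(G^c)\le(1+1/\eta)\|\mu-\mu_F\|_1=o(1)$. Use three kinds of features:

- a Bernoulli feature at each lattice point $v$ with $1\le|v|\le T$, with probability $\nu_{F'}(v)$;
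- a Bernoulli feature at the centre of each $\varepsilon$-cube $C$ in a box $[-R,R]^n$, with probability $\beta_C=\mu(C\setminus G)$;
- $n$ axis features with prior $(1-2\eta)\mathcal N(0,T^{-2}-\varepsilon^2)+\eta\delta_0+\eta\,\mathrm{Laplace}(1)$.

For these features $\Lambda=s+o(1)$. We use the fact that the divergence from a mixture is at most the divergence from one component plus the logarithm of the inverse weight of that component.

For $x\in G$, switch on the feature $v(x)$, or no feature if $v(x)=0$. Give the axis features their exact posterior under the Gaussian component, for the observation $x-v(x)$. Then
$$\mathcal L(x)+\log\mu(x)\le\Lambda+\mathbf 1\{v(x)=0\}\log(1-s)+O(\eta).$$
So $G$ contributes at most $\Phi(s)+O(\eta)+o(1)$ to $\Delta$.

For $x\in C\setminus G$, switch on the feature of $C$ and set the axis features to zero. Gaussian smoothing at scale $\varepsilon$ gives $\sum_C\varepsilon^n\sup_C\mu\le K$, with $K$ depending only on $n$. Put $\beta=\sum_C\beta_C=o(1)$. By Jensen's inequality these points contribute at most
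$$O_\eta(\beta)+\sum_C\beta_C\log\frac{\varepsilon^n\sup_C\mu}{\beta_C}\le O_\eta(\beta)+\beta\log\frac K\beta=o(1).$$

For the remaining $x$, switch off all Bernoulli features and use $\mathcal N(x,\varepsilon^2I)$. The Laplace component gives $\mathcal L(x)+\log\mu(x)\le O_\eta(|x|+\log T)$, so these points contribute at most $o(1)$ if $R$ is large enough. Finally let $\eta\to0$ slowly. □

## 3 The Lower Bound and the Collapse

Our main results say that this construction cannot be improved, and that equally good fits generate the same distribution.

**Theorem 3.1.** For fixed $n\ge2$ and $\alpha>0$,
$$\lim_{T\to\infty}\ \inf_V\Delta(\mu_0,V)=1-(1+\alpha)e^{-\alpha}.$$
The infimum is over all widths, feature vectors, priors, noise levels and factorized encoders. Hence the constant in Lemma 2.2 is sharp, even for targets in the model class.

**Theorem 3.2.** Fix $n\ge2$, $\alpha>0$, $A\ge1$ and $L\ge1$. Let $V_1,\dots,V_L$ be VAEs with noise at least $T^{-A}$ and marginals $\mu_1,\dots,\mu_L$. Suppose each $V_l$ minimizes $\Delta(\mu_{l-1},\cdot)$ to within $o(1)$ among VAEs of any width with noise at least $T^{-A}$. Then
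$$\mu_L\approx\operatorname{Law}\big(W_1+\dots+W_{Z_L}+\zeta/T\big).$$
Here the $W_i$ are copies of $W$, the process $Z_l$ is Galton–Watson with $Z_0=1$ and $\mathrm{Poisson}(1)$ offspring, and all these variables are independent.

Moreover, put $s_0=1-e^{-\alpha}$ and $s_{l+1}=1-e^{-s_l}$. Then
$$\mu_L(|x|>1/2)\to s_L\le\frac2{L+2},\qquad\sum_{l=1}^L\Delta(\mu_{l-1},V_l)\to\sum_{l=0}^{L-1}\Phi(s_l)<3.$$

**Remark 3.3.** The true distribution at every layer is $\mu_0$. The event $|x|\le1/2$ therefore has limiting true probability $e^{-\alpha}$, which can be made as small as we like. Its limiting estimated probability exceeds $1/e$ after one layer, and is at least $1-2/(L+2)$ after $L$ layers.

The proofs need one classical fact and two lemmas.

**Fact 3.4** (Esseen [4])**.** Let $X_j$ be independent real variables with independent copies $X_j'$. For an absolute constant $K$ and every interval $U$ of length one,
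$$\Pr\Big(\sum_jX_j\in U\Big)\le K\Big(\sum_j\mathbb E\min\{1,(X_j-X_j')^2\}\Big)^{-1/2}.$$

We also use the data processing inequality, which gives for every event $E$
$$Q(E)\log\frac1{P(E)}\le\Delta+\log2.\tag{2}$$
When $\Delta=O(1)$, whatever holds w.h.p. under $P$ therefore holds w.h.p. under $Q$.

The first lemma captures what a factorized encoder forces. It attaches an additive code length to the latents, which must track $-\log\mu(x)$. Define
$$I_j(y_j)=-\log\int e^{-2\omega|w-y_j|^2/\sigma^2}p_j(dw)=\min_q\Big\{D_{KL}(q\|p_j)+\frac{2\omega}{\sigma^2}\mathbb E_{w\sim q}|w-y_j|^2\Big\},\tag{3}$$
where the equality is the Gibbs variational formula. Put $I(y)=\sum_jI_j(y_j)$.

Call $(y,x)$ *typical* if $\mathcal L(x)\le-\log\mu(x)+\omega$, if $P(x)\le e^\omega\mu(x)$, and if each of
$$r(x),\qquad\Big|x-c-\sum_jy_j\Big|^2,\qquad\sum_j|y_j-\bar y_j(x)|^2\tag{4}$$
is at most $\omega\sigma^2$.

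**Lemma 3.5.** If $\Delta(\mu,V)=O(1)$, then $(y,x)$ is typical w.h.p. under $Q$. If $(y,x)$ and $(y',x')$ are typical and $y,y'$ differ in at most $2\omega$ coordinates, then
$$I(y)+\log\mu(x)=I(y')+\log\mu(x')+O(\omega^2).$$

*Proof.* Markov's inequality gives $\mu\{P(x)>e^\omega\mu(x)\}\le e^{-\omega}$. By (1), the negative part of $\mathcal L(x)+\log\mu(x)$ is at most $P(x)/\mu(x)$. Its positive part therefore has mean at most $\Delta+1$.

Next apply $\mathbb E_Qf\le\Delta+\log\mathbb E_Pe^f$ to $f=|x-c-\sum_jy_j|^2/(4\sigma^2)$, for which $\mathbb E_Pe^f=2^{n/2}$. This gives $\mathbb E_\mu r=O(\sigma^2)$. Each quantity in (4) has $Q$-mean at most $\mathbb E_\mu r$, so Markov's inequality proves the first claim.

For the second, let $D$ be the set of differing coordinates. Encode $x$ by independent variables $w_j$, using $q_j^{x'}$ for $j\notin D$ and the minimizer in (3) at $y_j$ for $j\in D$. The error is
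$$x-c-\sum_jw_j=\Big[x-c-\sum_jy_j+\sum_{j\notin D}(y_j'-w_j)\Big]+\sum_{j\in D}(y_j-w_j).$$

By typicality, $\sum_j(y_j'-\bar y_j(x'))$ has norm at most $2\sqrt\omega\,\sigma$. By Cauchy–Schwarz, the part of this sum indexed by $D$ has norm at most $\sqrt2\,\omega\sigma$. The bracket has variance at most $r(x')\le\omega\sigma^2$, so its second moment is $O(\omega^2\sigma^2)$. The last sum has second moment at most $2\omega\sum_{j\in D}\mathbb E|y_j-w_j|^2$.

Applying (1) to this encoder gives
$$-\log\mu(x)-\omega\le-\log P(x)\le\frac n2\log(2\pi\sigma^2)+\sum_{j\notin D}\kappa_j(x')+\sum_{j\in D}I_j(y_j)+O(\omega^2).$$
Using $q_j^{x'}$ in (3) gives $\sum_{j\in D}I_j(y_j')\le\sum_{j\in D}\kappa_j(x')+4\omega^2$. Together these yield
$$-\log\mu(x)\le\mathcal L(x')+I(y)-I(y')+O(\omega^2).$$
Since $\mathcal L(x')\le-\log\mu(x')+\omega$, this is one of the two required inequalities. The other follows by symmetry. □

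The second lemma shows that a good VAE must encode a point away from the origin using exactly one event from a certain family of independent rare events. The prior gives such configurations probability at most about $1/e$. This is in the spirit of the Poisson-type anti-concentration inequalities of Fox, Kwan and Sauermann [5].

**Lemma 3.6.** Let $\mu\approx\mu_F$ and $s=1-F(0)$, and let $V$ be any VAE.

1. $\Delta(\mu,V)\ge\Phi(s)-o(1)$.
2. If $\Delta(\mu,V)\to\Phi(s)$ and $\sigma\ge T^{-A}$ for a fixed $A$, then the marginal of $V$ is $\approx\operatorname{CP}(\nu_{F'})*\gamma$.

*Proof.* Passing to a subsequence if necessary, we may assume $\Delta=O(1)$.

**Step 1: Few features are large.** Since $Q(|x|\le1/2)\to1-s>0$, inequality (2) bounds $P(|x|\le1/2)$ away from zero. Fact 3.4, applied to each coordinate, gives $\sum_j\mathbb E_P\min\{1,|y_j-y_j'|^2\}=O(1)$ for independent copies $y_j'$.

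For each $j$, choose a value of $y_j'$ at which the conditional expectation is at most its average. Subtract this value from $y_j$ and add it to $c$. This preserves the lines $\ell_j$, the marginal and the loss, and now
$$\sum_j\mathbb E_P\min\{1,|y_j|^2\}=O(1).\tag{5}$$

The lower bound on $P(|x|\le1/2)$ also gives $\sigma=O(1)$. By the inequalities of Markov and Chebyshev, there is a fixed vector $c'$ such that, w.h.p. under $P$,
$$\#\{j:|y_j|>1\}\le\omega,\qquad\Big|x-c'-\sum_{j:|y_j|>1}y_j\Big|\le\omega.\tag{6}$$

**Step 2: One feature determines the scale of $x$.** Large features may cancel, so their norms are not the right measure of size. Let $\Pi=\delta_0+\sum_jp_j|_{\{|w|>1\}}$, which has mass $O(1)$ by (5). Using closed balls, define the *height* of $w\in\mathbb R^n$ and the maximal height by
$$\rho(w)=\min\{R\ge1:\Pi(B(w,R))\ge1/\omega\},\qquad M=\max_j\rho(y_j).$$
Note that $\rho(w)=1$ when $|w|\le1$. We claim that, w.h.p. under $Q$,
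$$M\le2|x|+2,\qquad\text{and}\qquad\big|\log M-\log|x|\big|\le\omega\ \text{ if }|x|>1/2.\tag{7}$$

*Upper bound on $M$.* Put $G_u=\{w:\rho(w)>\max(1,2|u+w|)\}$. For $w\in G_u$, the ball $B(-u,|u+w|)$ lies in $B(w,2|u+w|)$, so it has $\Pi$-mass below $1/\omega$. These nested balls cover $G_u$. Hence $\sum_jp_j(G_u)\le\Pi(G_u)\le1/\omega$ for every $u$.

Let $g_j(u)=p_j\{w:\rho(w)>2|u+w|+2\}$. Under $P$, the vector $x-y_j$ is independent of $y_j$, so
$$P\big(\rho(y_j)>2|x|+2\big)=\mathbb E_P\,g_j(x-y_j)\le1/\omega.$$
This deals with the $O(1)$ features for which $P(|y_j|>1)>1/2$.

For any other feature, $g_j(x-y_j)\le p_j(G_x)$ on the event $|y_j|\le1$. That event is independent of $x-y_j$ and has probability at least $1/2$, so $\mathbb E_Pg_j(x-y_j)\le2\mathbb E_Pp_j(G_x)$. These bounds sum to at most $2/\omega$. Thus $M\le2|x|+2$ w.h.p. under $P$, and hence under $Q$.

*Lower bound on $M$.* We use a Vitali-type construction, as in the density nets of [1]. Successively choose points $d$ whose balls $B(d,\rho(d))$ are disjoint from those already chosen, each time taking a height at most twice the infimum available. Each ball has mass at least $1/\omega$, so the process stops after $O(\omega)$ steps. For any $w$, the first chosen ball that meets $B(w,\rho(w))$ has radius at most $2\rho(w)$. Its centre is therefore within $3\rho(w)$ of $w$.

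By (6), w.h.p. $x$ is within $4\omega M$ of the fixed set $S$ consisting of $c'$ plus sums of at most $\omega$ centres. This set has $\omega^{O(\omega)}=o(\log T)$ elements. By Lemma 2.6(a), w.h.p. under $Q$ on $|x|>1/2$, the number $\log|x|$ is more than $1$ away from $\log|d|$ for every nonzero $d\in S$. Then $\operatorname{dist}(x,S)\ge|x|/2$, so $M\ge|x|/(8\omega)$. This proves (7).

**Step 3: That feature is rarely large.** Call an interval $[k,k+1)$, $k\in\mathbb Z$, *crowded* if
$$\sum_jP\big(\rho(y_j)>3,\ \log\rho(y_j)\in[k,k+1)\big)>(\log T)^{-1/2}.$$
Call $y_j$ *fresh* if $\rho(y_j)>3$ and $\log\rho(y_j)$ lies in no crowded interval. For every set $U$ covered by $k$ unit intervals,
$$\sum_jP\big(y_j\text{ is fresh},\ \log\rho(y_j)\in U\big)\le2k(\log T)^{-1/2}.\tag{8}$$
There are $O(\sqrt{\log T})$ crowded intervals. So by (7) and Lemma 2.6(a), w.h.p. under $Q$ on $|x|>1/2$, the maximum $M$ is attained by a fresh value.

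Let $J_0=\{j:P(|y_j|>1)>1/\omega\}$, which has size $O(\omega)$. Apply Lemma 2.6(b) with $\theta=\omega^{-2}$. Together with (7), it shows that w.h.p. under $Q$ on $|x|>1/2$,
$$|\log M-\log\operatorname{dist}(x,\ell_j)|\le2\omega\qquad\text{for all }j\in J_0.$$
Under $P$, however, $\operatorname{dist}(x,\ell_j)$ is independent of $y_j$. By (8), the $P$-probability that some $j\in J_0$ has $y_j$ fresh and $|\log\rho(y_j)-\log\operatorname{dist}(x,\ell_j)|\le2\omega$ is $O(\omega^2(\log T)^{-1/2})$. By (2), w.h.p. under $Q$ on $|x|>1/2$, the maximum is not attained in $J_0$.

Call $(j,y_j)$ a *jump* if $j\notin J_0$ and $\rho(y_j)>3$. Let $\mathcal J$ be the set of jumps and $N=|\mathcal J|$. Under $P$, feature $j$ jumps with some probability $a_j\le1/\omega$, and $\lambda:=\sum_ja_j=O(1)$.

Let $E_0$ be the event that $|x|\le1/2$ and $N=0$. Let $E_1$ be the event that all of the following hold:

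- $|x|>1/2$, the pair $(y,x)$ is typical, and $N\le\omega$;
- $M$ is attained by a fresh jump;
- $|-\log\mu(x)-n\log M-c_T|\le(n+1)\omega$.

The preceding steps, with Lemmas 2.6(c) and 3.5, give
$$Q(E_0)\to1-s,\qquad Q(E_1)\to s,\qquad P(E_0)\le e^{-\lambda}.\tag{9}$$

**Step 4: Bounding $P(E_1)$.** We now work under $P$. Define the *background* $y^0$ by keeping $y_j$ if feature $j$ does not jump, and otherwise resampling it from $p_j$ conditioned on not jumping. Then $y^0$ is independent of $\mathcal J$. Condition on $y^0$, and give each possible jump the *cost*
$$\iota(j,y_j)=I_j(y_j)-I_j(y_j^0).$$
Two configurations in $E_1$ with this background differ in at most $2\omega$ coordinates. By Lemma 3.5, there is a number $b=b(y^0)$ such that, for large $T$,
$$\Big|\sum_{\mathcal J}\iota-n\log M-b\Big|\le\omega^3\qquad\text{on }E_1.\tag{10}$$

Call $[k,k+1)$ *popular* if the expected number of jumps with cost in it exceeds $\omega^{-4}$. There are $O(\omega^4)$ popular intervals. Call a jump *special* if its cost lies in none of them. We rule out two cases, with bounds uniform in $y^0$.

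*No special jump.* On $E_1$, the total cost then lies in a fixed set covered by $\omega^{O(\omega)}$ unit intervals. By (10), so does $\log M$. Since $M$ is attained by a fresh jump, (8) bounds the probability of this case by $(\log T)^{-1/2+o(1)}$.

*At least two special jumps.* Then some special jump $(j,y_j)$ can be removed without changing $M$. For a nonempty set $\mathcal K$ of jumps, let $U(\mathcal K)$ be the interval of radius $\omega^3$ centred at $n\log\max_{\mathcal K}\rho+b-\sum_{\mathcal K}\iota$, and put $U(\emptyset)=\emptyset$. By (10), $\iota(j,y_j)\in U(\mathcal J_{-j})$, where $\mathcal J_{-j}$ consists of the jumps of the other features.

Let $\Gamma_j(U)$ be the probability that feature $j$ makes a special jump with cost in $U$. With probability at least $1/2$, independently of $\mathcal J_{-j}$, we have $\mathcal J=\mathcal J_{-j}$. So the probability of this case is at most
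$$\sum_j\mathbb E\,\Gamma_j(U(\mathcal J_{-j}))\le2\,\mathbb E\sum_j\Gamma_j(U(\mathcal J))\le2(2\omega^3+2)\omega^{-4}=o(1).$$

Outside an event of probability $o(1)$, the event $E_1$ thus requires exactly one special jump. Let $\lambda'=\lambda'(y^0)\le\lambda$ be the conditional expected number of special jumps, and put $a=\min(\lambda,1)$. Since $\sum_ja_j^2=o(1)$, Fact 2.4 gives
$$P(E_1)\le\mathbb E[\lambda'e^{-\lambda'}]+o(1)\le ae^{-a}+o(1).\tag{11}$$
By (2) and (9), $a$ is bounded away from zero.

**Step 5: The lower bound.** Let $D_i=D_{KL}(Q(\cdot\,|E_i)\,\|\,P(\cdot\,|E_i))$. Apply the chain rule to the partition into $E_0$, $E_1$ and the remainder. The remainder has $Q$-mass $o(1)$, so it contributes at least $-o(1)$. By (9) and (11),
$$\begin{aligned}\Delta&\ge(1-s)\log\frac{1-s}{P(E_0)}+s\log\frac s{P(E_1)}+\sum_{i=0,1}Q(E_i)D_i-o(1)\\&\ge\Phi(s)+(1-s)(\lambda-a)+\Big(a-s-s\log\frac as\Big)+\sum_{i=0,1}Q(E_i)D_i-o(1).\end{aligned}\tag{12}$$
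The three terms following $\Phi(s)$ are nonnegative. This proves part 1.

**Step 6: The case of equality.** Assume the hypotheses of part 2. Then (12) forces
$$\lambda\to s,\qquad D_0,D_1\to0,\qquad P(E_0)\to e^{-s},\qquad P(E_1)\to se^{-s}.$$
The function $te^{-t}$ is strictly increasing on $[0,1]$, so (11) forces $\lambda-\lambda'\to0$ in probability. Hence w.h.p. every jump is special. Comparing probabilities, $E_0$ and $E_1$ agree with $\{N=0\}$ and $\{N=1\}$ up to events of $P$-probability $o(1)$. Pinsker's inequality now gives
$$\operatorname{Law}_P(x\mid N=0)\approx\gamma,\qquad\operatorname{Law}_P(x\mid N=1)\approx s^{-1}\nu_{F'}*\gamma.\tag{13}$$

Write
$$x=x^0+\sum_{\mathcal J}(y_j-y_j^0),\qquad x^0=c+\sum_jy_j^0+\sigma\zeta.$$
The vector $x^0$ is independent of $\mathcal J$, and its law is $\approx\gamma$ by (13). It remains to replace the $y_j^0$ in the sum over $\mathcal J$ by constants.

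By Lemmas 2.6(c) and 3.5, there is a typical pair $(y_*,x_*)$ with $|\log\mu(x_*)|=O(\log T)$. Since $\sigma\ge T^{-A}$, the definition of $\mathcal L$ gives $\sum_j\kappa_j(x_*)=O(\log T)$. Also $\sum_j\operatorname{var}_j(x_*)\le\omega\sigma^2$. So the set
$$J_1=\{j:\kappa_j(x_*)>\omega^{-2}\ \text{ or }\ \operatorname{var}_j(x_*)>\sigma^2\omega^{-3}\}$$
has size $O(\omega^2\log T)$. Put $e_j=\bar y_j(x_*)$. For $j\notin J_1$, the inequalities of Chebyshev and Pinsker give $P(|y_j-e_j|>\sigma/\omega)\le2/\omega$. Consequently
$$\mathbb E\min\{1,|y_j^0-e_j|/\sigma\}\le5/\omega.$$

The features in $J_1$ seldom jump. Indeed, if $j$ makes the only jump, then $\operatorname{dist}(x,\ell_j)\le|x^0|$, and w.h.p. $|x^0|\le1/2$. On the other hand, apply (13) and Lemma 2.6(a,b) with $\theta=(\log T)^{-2}$. Given $N=1$, w.h.p. $x$ is at distance at least $1$ from every $\ell_j$ with $j\in J_1$. Therefore
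$$P(N=0)\sum_{j\in J_1}\frac{a_j}{1-a_j}\to0,\qquad\text{and so}\qquad\sum_{j\in J_1}a_j\to0.$$

Let $\tilde x=x^0+\sum_{\mathcal J}(y_j-e_j)$. Given $(y^0,\mathcal J)$, both $x$ and $\tilde x$ are Gaussian with covariance $\sigma^2I$. Their conditional laws are at distance at most $\sum_{\mathcal J}\min\{1,|y_j^0-e_j|/\sigma\}$, which has mean at most $\sum_{J_1}a_j+5\lambda/\omega=o(1)$. Thus $\operatorname{Law}(x)\approx\operatorname{Law}(\tilde x)$, both unconditionally and given $N=1$.

Let $\tau$ be the measure $\sum_jP(j\text{ jumps},\ y_j-e_j\in\cdot\,)$, of mass $\lambda$. By Fact 2.4, $\operatorname{Law}(\tilde x)\approx\operatorname{CP}(\tau)*\gamma$. Given $N=1$, its law is $\approx\lambda^{-1}\tau*\gamma$, so (13) yields $\tau*\gamma\approx\nu_{F'}*\gamma$.

Replacing one factor at a time gives $\tau^{*k}*\gamma\approx\nu_{F'}^{*k}*\gamma$ for each fixed $k$. Summing over $k$ proves part 2. □

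The two theorems now follow.

*Proof of Theorem 3.1.* We have $\mu_0\approx\mu_{F_0}$ with $1-F_0(0)=1-e^{-\alpha}$. Lemma 2.7 with $A=1$ and part 1 of Lemma 3.6 show that the infimum tends to $\Phi(1-e^{-\alpha})=1-(1+\alpha)e^{-\alpha}$. This tends to $1$ as $\alpha\to\infty$. □

*Proof of Theorem 3.2.* Define profiles by $F_{l+1}=e^{F_l-1}$, so that $s_l=1-F_l(0)$. Suppose inductively that $\mu_l\approx\mu_{F_l}$, where $l<L$. This marginal has finite mean and noise at least $T^{-A}$, so Lemma 2.7 applies to it. With part 1 of Lemma 3.6, near-optimality gives $\Delta(\mu_l,V_{l+1})\to\Phi(s_l)$. Part 2 and Lemma 2.5 then give
$$\mu_{l+1}\approx\operatorname{CP}(\nu_{F_l'})*\gamma\approx\mu_{F_{l+1}},$$
which completes the induction.

Adding an atom at zero to $\tau$ does not change $\operatorname{CP}(\tau)$, so $\pi_{F_{l+1}}\approx\operatorname{CP}(\pi_{F_l})$. The variable $Z_{l+1}$ is distributed as a sum of $\mathrm{Poisson}(1)$ many copies of $Z_l$. By induction, $\pi_{F_l}\approx\operatorname{Law}(W_1+\dots+W_{Z_l})$.

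Finally,
$$\frac1{1-e^{-s}}=\frac12+\frac12\coth\frac s2\ge\frac12+\frac1s.$$
As $s_0<1$, this gives $s_l\le2/(l+2)$. Since $\Phi(s)\le s^2$, the sum of the $\Phi(s_l)$ is at most $4(\pi^2/6-1)<3$. □

## 4 Conclusion

With unrestricted width and arbitrary factorized encoders, the worst-case excess loss of the VAEs of [2], over densities with finite mean and entropy, is exactly one nat in every dimension $n\ge2$. The identity map on inputs from the model class already approaches this worst case. For those inputs, asymptotically optimal fitting with polynomially bounded precision follows a critical branching process. The total excess loss stays bounded while the model moves almost all of its mass to an event that is rare under the true distribution.

## 5 Discussion

We close with the scope of these results and the questions they leave open.

1. The lower bound holds for every subclass of our VAEs, including those with Lipschitz encoders, bounded priors or small $t$. The upper bounds use $t=n$, discontinuous encoders and some unbounded priors, and their width can be exponential in $n$. We have worked with the continuous loss and have not analysed its discretization.
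2. The input spreads its features over many scales, and our error terms decay very slowly in $T$. The example limits what can be guaranteed from the assumptions of the method. It does not predict the behaviour of a particular trained network.
3. The noise floor is needed only in Step 6, and we do not know whether it can be removed from Theorem 3.2. That theorem also compares each fit with VAEs of all widths. It does not describe the minimizers at a prescribed width.
4. The input would have zero excess loss if the encoder could be its exact posterior. More features and richer one-dimensional families cannot remove the loss. An analytic method that removes it must change the structure of the VAE, for example by allowing dependence between latents, or change the objective.

## References

[1] T.-H. H. Chan, M. Dinitz and A. Gupta. Spanners with slack. ESA, 2006.

[2] P. Christiano, D. Matolcsi and G. Robinson. Analytically learning variational auto-encoders. Alignment Research Center.

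[3] D. A. Darling. The influence of the maximum term in the addition of independent random variables. Trans. Amer. Math. Soc. 73, 1952.

[4] C. G. Esseen. On the concentration function of a sum of independent random variables. Z. Wahrscheinlichkeitstheorie verw. Gebiete 9, 1968.

[5] J. Fox, M. Kwan and L. Sauermann. Combinatorial anti-concentration inequalities, with applications. arXiv:1905.12142, 2019.

[6] D. P. Kingma and M. Welling. Auto-encoding variational Bayes, 2013.

[7] L. Le Cam. An approximation theorem for the Poisson binomial distribution. Pacific J. Math. 10, 1960.

[8] C. T. Li. Infinite divisibility of information. arXiv:2008.06092, 2020.

[9] J. Lucas, G. Tucker, R. Grosse and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. arXiv:1911.02469, 2019.

[10] A. Painsky, S. Rosset and M. Feder. Generalized independent component analysis over finite alphabets. arXiv:1508.04934, 2015.

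[11] A. Rényi. On the dimension and entropy of probability distributions. Acta Math. Acad. Sci. Hungar. 10, 1959.

[12] A. Shekhovtsov, D. Schlesinger and B. Flach. VAE approximation error: ELBO and exponential families. ICLR, 2022.

[13] I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson and Y. Gal. AI models collapse when trained on recursively generated data. Nature 631, 2024.

[14] A. T. Suresh, A. Thangaraj and A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646, 2024.

[15] Y. Yacoby, W. Pan and F. Doshi-Velez. Failure modes of variational autoencoders and their effects on downstream tasks. arXiv:2007.07124, 2020.
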